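\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}

\title[Decay of damped waves in $L^p$ by positivity]{A short proof by positivity of the exponential decay of one dimensional damped waves in $L^p$, $1\le p\le\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the wave equation on an interval with the Dirichlet boundary condition and a bounded damping coefficient $a(t,x)\ge0$ which stays above a positive constant on a fixed subinterval. Chitour and Nguyen proved that its solutions decay exponentially in $W^{1,p}_0\times L^p$ for $1<p<\infty$. We give a short proof of their theorem. It also covers $p=1$ and $p=\infty$, with explicit constants independent of $p$. The Riemann invariants are given by a series of positive operators, and one term of this series dominates a convolution, so that Doeblin's argument applies. The Neumann and dynamic boundary conditions are then treated by comparison with the Dirichlet one.
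\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the long time behavior in $L^p$, $1\le p\le\infty$, of the real solutions of
\begin{equation}\label{W}
\left\{\begin{array}{cl}
u_{tt}-u_{xx}+a(t,x)\,u_t=0 & \text{in } \mR_+\times(0,1),\\[4pt]
u(0,\cdot)=u_0,\quad u_t(0,\cdot)=u_1 & \text{in } (0,1),
\end{array}\right.
\end{equation}
under one of three boundary conditions:
\begin{align}
&\text{Dirichlet:} && u(t,0)=u(t,1)=0, \label{Dir}\\
&\text{Neumann:} && u_x(t,0)=u_x(t,1)=0, \label{Neu}\\
&\text{dynamic, with $\kappa>0$:} && u_x(t,0)-\kappa u_t(t,0)=u_x(t,1)+\kappa u_t(t,1)=0. \label{Dyn}
\end{align}
The coefficient $a$ belongs to $L^\infty(\mR_+\times(0,1))$, and we write $M=\|a\|_{L^\infty}$. For \eqref{Dir} and \eqref{Neu} we assume that, for some $\lambda,\eps_0>0$,
\begin{equation}\label{hyp}
a\ge0,\qquad a\ge\lambda\ \text{ in } \mR_+\times\omega,\qquad\text{where } \omega=(x_0-\eps_0,x_0+\eps_0)\subset(0,1).
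\end{equation}
For \eqref{Dyn} we only assume $a\ge0$. The quantity to be estimated is
\[
\mathcal N_p(t)=\|u_t(t,\cdot)\|_{L^p(0,1)}+\|u_x(t,\cdot)\|_{L^p(0,1)}.
\]

For $p=2$ and $a=a(x)$, exponential decay goes back to Rauch and Taylor \cite{RT}; see \cite{BLR} for the theory in higher dimensions. Coron \cite{Coron} recently gave a proof of this case, with \eqref{Dir}, by a strict Lyapunov function. Estimates in $L^p$ through the Riemann invariants are due to Haraux \cite{Haraux}. Kafnemer, Mebkhout, Jean, and Chitour \cite{KMJC} used multipliers to obtain exponential decay for $1<p<\infty$ and localized dampings independent of time. They also treated $p=1,\infty$ for some constant dampings. Chitour and Nguyen \cite{CN} then proved exponential decay for $1<p<\infty$ under the assumptions above, for all three boundary conditions. Their method does not reach $p=1,\infty$, and these exponents are listed among the open questions of \cite[Section 3.3]{CKMM}.

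Our purpose is to give a simpler proof of the main result of Chitour and Nguyen, \cite[Theorem 1.1]{CN}. Set
\begin{equation}\label{const}
n=\lceil 1/\eps_0\rceil,\qquad \delta=\Big(\frac{\lambda\eps_0e^{-M}}{4}\Big)^{n},\qquad \gamma=\frac{\delta}{2n}.
\end{equation}
Since $\lambda\le M$ and $\eps_0\le1/2$, we have $0<\delta\le1/8$.

\begin{theorem}\label{thm-W}
Assume \eqref{hyp}, and let $1\le p\le\infty$, $u_0\in W^{1,p}_0(0,1)$, and $u_1\in L^p(0,1)$. Then \eqref{W}, \eqref{Dir} has a unique weak solution, and
\[
\mathcal N_p(t)\le 3e^{-\gamma t}\,\mathcal N_p(0)\qquad\text{for } t\ge0 .
\]
\end{theorem}

Here $W^{1,p}_0(0,1)$ consists of the functions in $W^{1,p}(0,1)$ which vanish at $0$ and $1$. Weak solutions are those of \cite{CN}; see Definition \ref{def}. To our knowledge, the cases $p=1,\infty$ and the uniformity in $p$ are new for localized damping.

The Riemann invariants $\rho=u_x+u_t$ and $\xi=u_x-u_t$ satisfy
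\begin{equation}\label{H}
\left\{\begin{array}{cl}
\rho_t-\rho_x=\frac a2(\xi-\rho),\qquad \xi_t+\xi_x=\frac a2(\rho-\xi) & \text{in } \mR_+\times(0,1),\\[4pt]
\xi(t,0)=c_0\,\rho(t,0),\qquad \rho(t,1)=c_1\,\xi(t,1) & \text{in } \mR_+,
\end{array}\right.
\end{equation}
where $c_0=c_1$ equals $1$ for \eqref{Dir}, $-1$ for \eqref{Neu}, and $\frac{\kappa-1}{\kappa+1}$ for \eqref{Dyn}. Solutions of \eqref{H} are understood in the broad sense: they are continuous in time with values in $L^1$, and they satisfy \eqref{H} in integrated form along almost every reflected characteristic. We write $\|(\rho,\xi)\|_{L^p}=(\|\rho\|_{L^p(0,1)}^p+\|\xi\|_{L^p(0,1)}^p)^{1/p}$, with the maximum of the two norms if $p=\infty$. The next result contains \cite[Theorem 1.2]{CN}.

\begin{theorem}\label{thm-H}
Assume \eqref{hyp} and $c_0=c_1=1$. Let $1\le p\le\infty$, $\rho_0,\xi_0\in L^p(0,1)$, and $\mu=\frac12\int_0^1(\rho_0+\xi_0)\,dx$. The solution of \eqref{H} starting from $(\rho_0,\xi_0)$ satisfies
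\[
\|(\rho-\mu,\xi-\mu)(t,\cdot)\|_{L^p}\le\tfrac32\,e^{-\gamma t}\,\|(\rho_0-\mu,\xi_0-\mu)\|_{L^p}\qquad\text{for } t\ge0.
\]
\end{theorem}

The proof in \cite{CN} bounds the dissipation of the $L^p$ energy from below. It uses convexity inequalities, which differ for $p<2$ and $p\ge2$, and an estimate of time translates at a well chosen point of $\omega$. A mean oscillation lemma and a return to $t=0$ along characteristics complete the argument for smooth solutions, and the general case follows by regularization.

None of these steps is needed here, because we never estimate the dissipation. We glue $\rho$ and $\xi$ into one function on a circle. In the Dirichlet case, its evolution preserves positivity, constants, and the mean. During two units of time every characteristic crosses $\omega$, and a change of variable shows that the evolution dominates an average over an arc. After $n$ such periods it therefore dominates $\delta$ times the mean over the whole circle. On functions of mean zero this part contributes nothing, and what remains has norm at most $1-\delta$ in every $L^p$.

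The tools are classical. System \eqref{H} with $c_0=c_1=1$ is the two-speed random motion of Goldstein \cite{Goldstein} and Kac \cite{Kac}. Bernard and Salvarani \cite{BS} used this link in the opposite direction, to deduce kinetic decay rates from damped waves. The last step above is Doeblin's argument \cite{Doeblin}. Checking its hypothesis on a single term of a Duhamel expansion is a known strategy in kinetic theory \cite{CCEY}. In particular, Evans and Moyano \cite{EM} did so for collision rates which vanish on part of the domain, when collisions spread the velocity over an open set. For the wave equation, the closest works in method are those of Amadori, Aqel, and Dal Santo \cite{AAD,AA}. They obtain $L^\infty$ decay estimates, for dampings acting on the whole interval, by expanding products of doubly stochastic matrices in a discretization of the Riemann invariants. What we add is the lower bound of Lemmas \ref{lem-K} and \ref{lem-conv} for localized time-dependent damping, and the comparisons in the last two sections.

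Section \ref{sect-WP} reduces the problem to a linear differential equation in $L^p$ of the circle, which also gives well-posedness. Section \ref{sect-L} contains three short lemmas, from which Theorems \ref{thm-W} and \ref{thm-H} follow in Section \ref{sect-D}. Sections \ref{sect-N} and \ref{sect-Dyn} deal with \eqref{Neu} and \eqref{Dyn}. No result of the works cited above is used in the proofs.

\section{Well-posedness in the $L^p$-setting}\label{sect-WP}

\begin{definition}\label{def}
Let $1\le p<\infty$. A weak solution of \eqref{W}, \eqref{Dir} is a function $u$ in $C([0,\infty);W^{1,p}_0(0,1))\cap C^1([0,\infty);L^p(0,1))$ which takes the initial data and satisfies
\begin{equation}\label{weak}
\frac{d^2}{dt^2}\int_0^1uv\,dx+\int_0^1u_xv'\,dx+\int_0^1au_tv\,dx=0\quad\text{in }\mathcal D'(0,\infty)
\end{equation}
for all $v\in C^1_c(0,1)$. For \eqref{Neu}, replace $W^{1,p}_0$ by $W^{1,p}$ and $C^1_c(0,1)$ by $C^1([0,1])$. A weak solution for $p=\infty$ is a weak solution for $p=2$ such that $u_t$ and $u_x$ are bounded on bounded time intervals.
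\end{definition}

Let $\mT=\mR/2\mathbb Z$. We denote by $\|\cdot\|_p$ the norm of $L^p(\mT)$ for the Lebesgue measure of total mass one, and by $\Pi\varphi$ the mean of $\varphi$, viewed as a constant function. We fix a Borel representative of $a$ which satisfies its bounds everywhere, and extend it to an even $2$-periodic function of $x$.

Put $\sigma=1$ in the Dirichlet case and $\sigma=-1$ in the Neumann case. Define $w$ and $f$ on $\mR_+\times\mT$ by
\begin{equation}\label{glue}
w(t,x)=\rho(t,x),\quad w(t,-x)=\sigma\xi(t,x)\quad(0<x<1),\qquad f(t,y)=w(t,y-t).
\end{equation}
The lines $t\mapsto y-t$ in $\mT$ are the unfolded characteristics. The boundary conditions with $c_0=c_1=\sigma$ say that $w$ does not jump along them at $0$ and $1$. Thus, with $\check w(t,x)=w(t,-x)$, system \eqref{H} reads
\begin{equation}\label{eq-w}
w_t-w_x=\tfrac a2(\sigma\check w-w)\quad\text{in }\mR_+\times\mT,
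\end{equation}
and its broad solutions correspond to the solutions $f\in C([0,\infty);L^1(\mT))$, in integrated form, of
\begin{equation}\label{ODE}
\partial_tf(t,y)=\tfrac12\,a(t,y-t)\big(\sigma f(t,2t-y)-f(t,y)\big).
\end{equation}

We write \eqref{ODE} as $f'=(B_\sigma(t)-\frac M2)f$, where $B_\sigma=D+\sigma J$ and
\[
D(t)\varphi(y)=\tfrac12\big(M-a(t,y-t)\big)\varphi(y),\qquad J(t)\varphi(y)=\tfrac12\,a(t,y-t)\,\varphi(2t-y).
\]
The shift by $M/2$ is the usual uniformization of a jump process; it makes $D$ positive. The operators $B_\sigma(t)$ have norm at most $2M$ on every $L^p(\mT)$. By Picard iteration and Gronwall's lemma, \eqref{ODE} has exactly one solution with $f(s)=\varphi$. It is $f(t)=U_\sigma(t,s)\varphi$, where
\begin{equation}\label{series}
U_\sigma(t,s)\varphi=e^{-M(t-s)/2}\Big(\varphi+\sum_{k\ge1}\ \int_{s<t_1<\dots<t_k<t}B_\sigma(t_k)\cdots B_\sigma(t_1)\varphi\;dt_1\cdots dt_k\Big).
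\end{equation}
The $k$-th term of the sum has norm at most $(2M(t-s))^k\|\varphi\|_p/k!$, and $f$ is continuous with values in $L^p$ if $\varphi\in L^p$. By uniqueness, $U_\sigma(t,\tau)U_\sigma(\tau,s)=U_\sigma(t,s)$ for $s\le\tau\le t$.

\begin{proposition}\label{pro}
Let $1\le p\le\infty$, $u_1\in L^p(0,1)$, and $u_0\in W^{1,p}(0,1)$, with $u_0(0)=u_0(1)=0$ in the Dirichlet case. Then \eqref{W}, with \eqref{Dir} or \eqref{Neu}, has a unique weak solution. The function $f$ built from its Riemann invariants solves \eqref{ODE}, and
\begin{equation}\label{norms}
\|f(t)\|_p\le\mathcal N_p(t)\le2\|f(t)\|_p .
\end{equation}
\end{proposition}

\begin{proof}
Extend $u_0$, $u_1$, and any weak solution $u$ to $\mT$, oddly if $\sigma=1$ and evenly if $\sigma=-1$. Then $u(t,\cdot)\in W^{1,p}(\mT)$, and \eqref{weak} holds on $\mT$ for every $v\in C^1(\mT)$. Indeed, only the part of $v$ with the parity of $u$ contributes, and this part is admissible on $(0,1)$. In the odd case this is because it vanishes at $0$ and $1$, so that it is a uniform limit of functions in $C^1_c(0,1)$ whose derivatives converge boundedly and pointwise. Hence the wave equation holds in $\mathcal D'((0,\infty)\times\mT)$. On $\mT$ we have
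\[
w=u_x+u_t,\qquad u_x=\tfrac12(w+\sigma\check w),\qquad u_t=\tfrac12(w-\sigma\check w).
\]
This gives \eqref{norms} and \eqref{eq-w}, hence \eqref{ODE} and uniqueness.

For existence, let $f(t)=U_\sigma(t,0)(u_0'+u_1)$ and $w(t,x)=f(t,x+t)$, and set $q=\frac12(w+\sigma\check w)$ and $r=\frac12(w-\sigma\check w)$. These functions are continuous in time with values in $L^p$ if $p<\infty$. If $p=\infty$, they are continuous with values in $L^2$ and locally bounded. Separating the even and odd parts of \eqref{eq-w} gives $q_t=r_x$ and $r_t-q_x=-ar$. So $u(t)=u_0+\int_0^tr(\tau)\,d\tau$ satisfies $u_t=r$, $u_x=q$, and the wave equation on $\mT$. It is odd if $\sigma=1$ and even if $\sigma=-1$, and its restriction to $(0,1)$ is a weak solution.
\end{proof}

\section{Three lemmas}\label{sect-L}

For bounded operators on $L^1(\mT)$, we write $S\ge R$ if $S\varphi\ge R\varphi$ for all $\varphi\ge0$. Such inequalities between positive operators can be multiplied. We call $S$ \emph{doubly stochastic} if $S\ge0$, $S1=1$, and $\Pi S=\Pi$. The identity $I$ and the mean $\Pi$ are examples. The first lemma is the standard core of Doeblin's argument.

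\begin{lemma}\label{lem-D}
Let $1\le p\le\infty$ and let $S$, $R$ be doubly stochastic. Then $\|S\varphi\|_p\le\|\varphi\|_p$. If $S\ge\theta R$ with $0\le\theta<1$, then $\|(S-\theta R)\varphi\|_p\le(1-\theta)\|\varphi\|_p$.
\end{lemma}

\begin{proof}
The first claim is clear for $p=\infty$. For $p<\infty$, write $|z|^p=\sup_j\ell_j(z)$ with countably many affine functions $\ell_j$. Since $\ell_j(S\varphi)=S(\ell_j(\varphi))\le S(|\varphi|^p)$, we get $|S\varphi|^p\le S(|\varphi|^p)$, and we take means. The second claim is the first one for the doubly stochastic operator $(S-\theta R)/(1-\theta)$.
\end{proof}

From now on $U=U_1$ is the Dirichlet evolution. The lower bound on $a$ enters only through the next lemma.

\begin{lemma}\label{lem-K}
If $a\ge0$, then $U(t,s)$ is doubly stochastic for $t\ge s\ge0$. If \eqref{hyp} holds, then for all $s\ge0$,
\begin{equation}\label{key}
U(s+2,s)\ \ge\ e^{-M}\int_s^{s+2}J(t)\,dt\ \ge\ K,\qquad\text{where }\ K\varphi(y)=\frac{\lambda e^{-M}}2\int_\omega\varphi(y-2x)\,dx .
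\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=1$. Constants solve \eqref{ODE}. The right-hand side of \eqref{ODE} has mean zero, because the reflection $y\mapsto2t-y$ leaves $a(t,y-t)$ unchanged. Since $D\ge0$ and $J\ge0$, all terms of \eqref{series} are positive operators. So $U$ is doubly stochastic, and keeping only the contribution of $J$ to the term $k=1$ gives the first inequality in \eqref{key}.

As $t$ runs over $(s,s+2)$, the point $x=y-t$ goes once around $\mT$, and $2t-y=y-2x$. Hence, for $\varphi\ge0$,
\[
\int_s^{s+2}a(t,y-t)\,\varphi(2t-y)\,dt\ \ge\ \lambda\int_\omega\varphi(y-2x)\,dx .
\]
This is the second inequality.
\end{proof}

\begin{lemma}\label{lem-conv}
With $n$ and $\delta$ given by \eqref{const}, we have $K^n\ge\delta\,\Pi$.
\end{lemma}

\begin{proof}
Let $\chi_k$ be the $k$-fold convolution on $\mR$ of the indicator function of $(-\eps_0,\eps_0)$, and let $I_k=(-k\eps_0/2,k\eps_0/2)$. If $x\in I_{k+1}$, then $(x-\eps_0,x+\eps_0)\cap I_k$ has length at least $\eps_0/2$. By induction, $\chi_k\ge(\eps_0/2)^k$ on $I_k$. Since $I_n\supset(-\frac12,\frac12)$, we obtain, for $\varphi\ge0$,
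\begin{align*}
K^n\varphi(y)&=\Big(\frac{\lambda e^{-M}}2\Big)^n\int_\mR\chi_n(x)\,\varphi(y-2nx_0-2x)\,dx\\
&\ge\delta\int_{-1/2}^{1/2}\varphi(y-2nx_0-2x)\,dx=\delta\,\Pi\varphi.\qedhere
\end{align*}
\end{proof}

\section{Exponential decay in $L^p$ for the Dirichlet boundary condition}\label{sect-D}

\subsection{Proof of Theorem \ref{thm-H}}
By Lemmas \ref{lem-K} and \ref{lem-conv}, $U(s+2n,s)\ge K^n\ge\delta\,\Pi$ for every $s\ge0$. If $\Pi\varphi=0$, Lemma \ref{lem-D} gives
\[
\|U(s+2n,s)\varphi\|_p=\big\|\big(U(s+2n,s)-\delta\,\Pi\big)\varphi\big\|_p\le(1-\delta)\|\varphi\|_p .
\]
Since $U$ preserves the mean and does not increase the norm, it follows that
\begin{equation}\label{decay}
\|U(t,s)\varphi\|_p\le(1-\delta)^{\lfloor(t-s)/(2n)\rfloor}\|\varphi\|_p\le\tfrac32\,e^{-\gamma(t-s)}\|\varphi\|_p\qquad\text{if }\Pi\varphi=0,
\end{equation}
where we used $e^\delta\le\frac32$. For $f$ defined by \eqref{glue} we have $\Pi f(0)=\mu$ and $\|(\rho-\mu,\xi-\mu)(t,\cdot)\|_{L^p}=2^{1/p}\|f(t)-\mu\|_p$. The theorem is \eqref{decay} with $s=0$ and $\varphi=f(0)-\mu$. \qed

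\subsection{Proof of Theorem \ref{thm-W}}
Existence and uniqueness are given by Proposition \ref{pro}. The function $f(0)=u_0'+u_1$ has mean zero on $\mT$, because $u_0$ is periodic and $u_1$ is odd. By \eqref{norms} and \eqref{decay},
\[
\mathcal N_p(t)\le2\|f(t)\|_p\le3e^{-\gamma t}\|f(0)\|_p\le3e^{-\gamma t}\mathcal N_p(0),
\]
as claimed. \qed

\begin{remark}
The rate $\gamma$ is very small when $\eps_0$ is small. For $1<p<\infty$, \eqref{key} also gives a rate polynomial in $\eps_0$. Let $\theta=\lambda\eps_0e^{-M}$. Since $K/\theta$ is doubly stochastic, $U(s+2,s)-K$ has norm at most $1-\theta$. For an integer $k\ne0$, $K$ multiplies $e^{i\pi ky}$ by a number of modulus
\[
\theta\,\frac{|\sin2\pi k\eps_0|}{2\pi|k|\eps_0}\le\theta\,\frac{\sin2\pi\eps_0}{2\pi\eps_0}\le\theta(1-4\eps_0^2).
\]
So $U(s+2,s)$ has norm at most $1-4\theta\eps_0^2$ on the functions of mean zero in $L^2$. Moreover $U(t,0)(I-\Pi)$ has norm at most $2$ on $L^1$ and $L^\infty$. By the Riesz--Thorin theorem, Theorems \ref{thm-W} and \ref{thm-H} hold, with a larger absolute constant in front, at the rate $4\lambda\eps_0^3e^{-M}\min\{1/p,1-1/p\}$.
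\end{remark}

\begin{remark}
As in \cite[Section 4.3]{CN}, one can replace $a$ by $a+b$, with $b$ small and of any sign. Section \ref{sect-WP} does not use the sign of the damping. The extra term in \eqref{ODE} has mean zero and norm at most $\|b\|_{L^\infty}\|f(t)\|_p$. By \eqref{decay}, Duhamel's formula, and Gronwall's lemma, both theorems hold with $\gamma/2$ in place of $\gamma$ if $\|b\|_{L^\infty}\le\gamma/3$.
\end{remark}

\section{Exponential decay in $L^p$ for the Neumann boundary condition}\label{sect-N}

Here the terms of \eqref{series} carry signs, and the decay comes from a cancellation between them.

\begin{theorem}\label{thm-N}
Assume \eqref{hyp} and let $1\le p\le\infty$. Set $\eta=\delta e^{-M}\min\{1,\lambda\eps_0\}$ and $\gamma_N=\eta/(n+1)$. The solutions of \eqref{H} with $c_0=c_1=-1$ and data in $L^p$ satisfy
\[
\|(\rho,\xi)(t,\cdot)\|_{L^p}\le\tfrac32\,e^{-\gamma_Nt}\|(\rho_0,\xi_0)\|_{L^p}\qquad\text{for }t\ge0.
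\]
For $u_0\in W^{1,p}(0,1)$ and $u_1\in L^p(0,1)$, the weak solution of \eqref{W}, \eqref{Neu} satisfies $\mathcal N_p(t)\le3e^{-\gamma_Nt}\mathcal N_p(0)$.
\end{theorem}

\begin{proof}
Expand $B_\sigma=D+\sigma J$ in \eqref{series} and sort the terms by the parity of the number of factors $J$. This gives $U_\sigma(s+2,s)=E_s+\sigma O_s$, where $E_s\ge e^{-M}I$ and, by \eqref{key}, $O_s\ge K$. Multiplying $n+1$ consecutive factors, we get
\[
U_\sigma(s+2n+2,s)=P+\sigma Q,
\]
where $P$ and $Q$ collect the products with an even and an odd number of factors $O$, respectively. One of $P$, $Q$ dominates $K^{n+1}$, and the other dominates $e^{-M}K^n$. Since $K1=\lambda\eps_0e^{-M}$, Lemma \ref{lem-conv} shows that both dominate $\eta\Pi$. Therefore
\[
|U_{-1}(s+2n+2,s)\varphi|=|(P-\eta\Pi)\varphi-(Q-\eta\Pi)\varphi|\le\big(U(s+2n+2,s)-2\eta\Pi\big)|\varphi| .
\]
By Lemma \ref{lem-D}, $U_{-1}(s+2n+2,s)$ has norm at most $1-2\eta$ on $L^p$. Also $|U_{-1}(t,s)\varphi|\le U(t,s)|\varphi|$ by \eqref{series}, so $U_{-1}$ never increases the norm. Hence $\|U_{-1}(t,0)\varphi\|_p\le e^{2\eta}e^{-\gamma_Nt}\|\varphi\|_p$, and $e^{2\eta}\le e^{1/4}\le\frac32$. Both claims follow, the second one by Proposition \ref{pro}.
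\end{proof}

\section{Exponential decay in $L^p$ for the dynamic boundary condition}\label{sect-Dyn}

In this case the loss already occurs in the term of order zero of the series.

\begin{theorem}\label{thm-Dyn}
Assume $a\ge0$, and let $1\le p\le\infty$ and $c=\max\{|c_0|,|c_1|\}<1$. Set $\beta=\frac14(1-c)e^{-M/2}$. The solutions of \eqref{H} with data in $L^p$ satisfy
\[
\|(\rho,\xi)(t,\cdot)\|_{L^p}\le\tfrac32\,e^{-\beta t}\|(\rho_0,\xi_0)\|_{L^p}\qquad\text{for }t\ge0.
\]
For $\kappa>0$, $u_0\in W^{1,p}(0,1)$, and $u_1\in L^p(0,1)$, problem \eqref{W}, \eqref{Dyn} has a unique weak solution. It satisfies $\mathcal N_p(t)\le3e^{-\beta t}\mathcal N_p(0)$, with $c=|\kappa-1|/(\kappa+1)$.
\end{theorem}

Following \cite{CN}, a weak solution is here a distributional solution $u\in C([0,\infty);W^{1,p}(0,1))\cap C^1([0,\infty);L^p(0,1))$ such that $u_t,u_x\in C([0,1];L^p(0,T))$ for all $T$, which gives a meaning to \eqref{Dyn}. For $p=\infty$ we use the convention of Definition \ref{def}.

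\begin{proof}
Define $f$ by \eqref{glue} with $\sigma=1$. Then \eqref{H} says that $f(\cdot,y)$ obeys \eqref{ODE}, except that it is multiplied by $c_0$ or $c_1$ whenever $y-t$ passes through $0$ or $1$ in $\mT$. Let $m(t,s)(y)$ be the product of the factors met during $(s,t]$. For $g(t)=e^{M(t-s)/2}f(t)$, the integrated form of \eqref{H} is
\[
g(t)=m(t,s)f(s)+\int_s^tm(t,\tau)B_1(\tau)g(\tau)\,d\tau .
\]
Picard iteration gives a unique solution $f(t)=V(t,s)f(s)$. The series for $V(t,s)\varphi$ is \eqref{series} with the first term replaced by $m(t,s)\varphi$ and the integrands replaced by
\[
m(t,t_k)B_1(t_k)m(t_k,t_{k-1})\cdots B_1(t_1)m(t_1,s)\varphi .
\]
We have $|m|\le1$. Moreover $|m(s+1,s)|\le c$, since every characteristic meets the boundary once per unit of time. Comparing the two series term by term, we obtain
\[
|V(t,s)\varphi|\le U(t,s)|\varphi|,\qquad |V(s+1,s)\varphi|\le\big(U(s+1,s)-\beta I\big)|\varphi| .
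\]
By Lemma \ref{lem-D} with $R=I$, these operators have norms at most $1$ and $1-\beta$ on $L^p$. The first claim follows, since $e^\beta\le\frac32$.

To pass to the wave equation, we use the method of characteristics for $h_t\pm h_x=F$, with $F\in L^p((0,T)\times(0,1))$ and $p<\infty$. The distributional solutions in $C([0,T];L^p(0,1))\cap C([0,1];L^p(0,T))$ are exactly the functions obtained by integrating $F$ along characteristics from $L^p$ initial and inflow data. Thus the Riemann invariants of a weak solution form a broad solution of \eqref{H}. This gives uniqueness and the estimate, because \eqref{norms} is unchanged.

Conversely, take the broad solution with data $(u_0'+u_1,u_0'-u_1)$. The integral equation shows that $\sup_{t\le T}|f(t,\cdot)|\in L^p(\mT)$. So the inflow data are in $L^p(0,T)$, and $\rho$ and $\xi$ have the regularity above. Adding the two equations of \eqref{H} shows that $u=u_0+\frac12\int_0^t(\rho-\xi)\,d\tau$ satisfies $u_x=\frac12(\rho+\xi)$. Subtracting them gives \eqref{W}, and the boundary conditions give \eqref{Dyn}. For $p=\infty$, apply this with $p=2$ and use the $L^\infty$ bound on $V$.
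\end{proof}

\end{document}
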